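\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{eg}{Example}

\newcommand{\Lazy}{\texttt{Lazy\_Elimination}}
\newcommand{\Lin}{\texttt{Linear\_Elimination}}
\newcommand{\Var}{\texttt{Variable\_Elimination}}
\newcommand{\Prop}{\texttt{Propagate}}
\newcommand{\Next}{\texttt{Next}}

\title{Reducing Binary CSPs to Canonical Functional Form\\ by Lazy Substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variable substitution reduces a binary constraint satisfaction problem (CSP) to a
\emph{canonical functional form}, whose eliminated variables can be ignored during search.
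For $n$ variables, $e$ constraints and domain size $d$, Zhang and Yap reach this form in
$O(ed^2)$ time provided that every functional constraint created on the way corresponds to a
path of functional constraints in the input. Without the proviso their bound is $O(n^2d^2)$.
We show that every binary CSP can be reduced to an arc consistent canonical functional form, or
found unsatisfiable, in $O(ed^2+e\log(2+n^2/e))$ time. This is $O(ed^2)$ when
$d\ge\sqrt{\log n}$ or $e=\Omega(n^2)$. The same total time suffices to maintain the form
implicitly while constraints are added and values are removed. The algorithm postpones
substitutions. We give problems with $e=O(n)$ on which every elimination ordering needs
$\Omega(n^2)$ substitutions if they are all carried out.
\end{abstract}

\section{Introduction}

A constraint between variables $i$ and $j$ is functional on $j$ if each value of $i$ is
compatible with at most one value of $j$. Such constraints are frequent in constraint logic
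programming, where every rule application produces equations. Zhang and Yap \cite{ZY11} process
them by substitution: all other constraints on $j$ are rewritten as constraints on $i$, after
which $j$ plays no part in the search. Repeating this step leads to their canonical functional
form.

Substitution can create functional constraints. Take $x=z$, $x\le y$ and $y\le z$. When $z$ is
eliminated, the two inequalities fall on the same pair of variables and their intersection is
$x=y$. No path of functional constraints in the input predicts this equation. Removing
unsupported values can also make a constraint functional, and each new elimination can set off
further ones.

Two algorithms are given in \cite{ZY11}. The first, \Var, copes with new functional constraints
and takes $O(n^2d^2)$ time (Theorem~1 there). Here $n$ is the number of variables, $e$ the number
of constraints and $d$ the largest domain size. The second, \Lin, is the main result. It fixes an
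elimination ordering in advance and takes $O(ed^2)$ time (Theorem~2 there). Its output is
guaranteed to be canonical only if all new functional constraints are \emph{trivially
functional}, meaning that the input already has a directed path of functional constraints between
their variables (Theorem~3 there). The example above violates this condition. As far as we know,
$O(n^2d^2)$ has remained the best bound for arbitrary inputs.

In this paper we remove the condition, at the price of an additive term that does not involve
$d$. Our algorithm applies to every binary CSP, also establishes arc consistency, and runs in time
\[
O\bigl(ed^2+e\log(2+\min\{k,\;n^2/e\})\bigr),
\]
where $k<n$ is the number of variables that it eliminates beyond those eliminated by \Lin. The
bound is $O(ed^2)$ if $k=0$, so the extra term is paid only for extra eliminations. It is also
$O(ed^2)$, whatever $k$ is, if $d\ge\sqrt{\log n}$ or $e=\Omega(n^2)$. It never exceeds
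$O(ed^2+n^2)$, and for $e=O(n)$ it replaces $O(n^2d^2)$ by $O(nd^2+n\log n)$. We do not obtain
$O(ed^2)$ in all cases: for sparse problems with very small domains the logarithmic term remains.

The idea is to leave a constraint on its old variables until it is used for an elimination or has
to be intersected with another constraint. We must then recognize that a constraint has become
functional without computing it, and catch up on a long series of postponed substitutions
quickly. Arc consistency makes both possible, because it turns every substituted function into a
surjection.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:lazy} develops lazy substitution,
and Section~\ref{sec:algo} gives the algorithm and the main theorem. Section~\ref{sec:lower}
proves two lower bounds, one of which shows that a better ordering cannot replace laziness.
Section~\ref{sec:incr} treats constraints that arrive one at a time. Section~\ref{sec:related}
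reviews related work and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

A binary CSP $P=(N,D,C)$ has a set $N$ of $n$ variables, a nonempty domain $D_i$ of at most $d$
values for each $i\in N$, and a set $C$ of $e$ constraints. A constraint $c_{ij}$, $i\ne j$, is a
subset of $D_i\times D_j$. Its \emph{ends} are $i$ and $j$, and $c_{ji}$ is the same constraint
read backwards. We assume that each pair of variables has at most one constraint and that each
variable has at least one, so $n\le 2e$. In formulas, an absent constraint stands for
$D_i\times D_j$. When domains shrink, constraints are restricted accordingly. Two CSPs are
\emph{equivalent} if they have the same solutions.

If $(a,b)\in c_{ij}$, then $b$ is a \emph{support} of $a$. A constraint is \emph{arc consistent}
if every value at either end has a support. A CSP is arc consistent if all its constraints are
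and no domain is empty. Enforcing arc consistency means removing unsupported values for as long
as possible. It yields the largest arc consistent family of subdomains if there is such a family,
and an empty domain otherwise.

The constraint $c_{ij}$ is \emph{functional on $j$} if each $a\in D_i$ has at most one support,
and \emph{bi-functional} if it is functional on both ends. The directed graph $P^F$ on $N$ has an
edge $(i,j)$ for each $c_{ij}\in C$ that is functional on $j$. The composition
$c_{jl}\circ c_{ij}$ consists of the pairs $(a,a')$ such that $(a,b)\in c_{ij}$ and
$(b,a')\in c_{jl}$ for some $b$.

\begin{definition}[\cite{ZY11}]
A CSP is in \emph{canonical functional form} if, for each $c_{ij}\in C$ functional on $j$, either
$j$ occurs in no other constraint, or $c_{ij}$ is bi-functional and $i$ occurs in no other
constraint.
\end{definition}

We allow only the operations used in \cite{ZY11} for reaching this form.

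\begin{definition}
A \emph{state} is a CSP in which each variable is marked \emph{free} or \emph{eliminated}. A
\emph{derivation} from $P$ starts with all variables free and applies steps of two kinds.
\begin{itemize}
\item \emph{Revision.} Remove a value that has no support in some constraint.
\item \emph{Elimination.} Choose free variables $i,j$ with $c_{ij}\in C$ functional on $j$. For
each $c_{jl}\in C$ with $l\ne i$, delete $c_{jl}$ and put $c_{il}\cap(c_{jl}\circ c_{ij})$ in the
place of $c_{il}$; this is one \emph{substitution}. Mark $j$ as eliminated.
\end{itemize}
A derivation is \emph{complete} if its last state has an empty domain or admits no step.
\end{definition}

\begin{property}\label{prop:deriv}
Every state of a derivation from $P$ is equivalent to $P$ and has at most $e$ constraints. The
last state of a complete derivation either has an empty domain, or is arc consistent and in
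canonical functional form.
\end{property}

\begin{proof}
Revision preserves solutions, and so does elimination \cite[Corollary~1]{ZY11}: in an assignment
satisfying $c_{ij}$, the value of $j$ is the only support of the value of $i$, so $c_{jl}$ holds
exactly when $c_{jl}\circ c_{ij}$ does. No step increases the number of constraints. By
induction, an eliminated variable $j$ occurs in exactly one constraint, which joins it to a free
variable and is functional on $j$. Such a constraint satisfies the definition of the canonical
form in both directions. If no step applies, then every value is supported and no constraint
between free variables is functional.
\end{proof}

Different complete derivations may end in different states. Our task is to compute the last state
of one of them.

We work on a unit cost RAM, and logarithms are to base 2. As in \cite{ZY11}, it takes constant
time to test a tuple and to locate the constraint on a given pair of variables. The latter can be
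done with an $n\times n$ array, which need not be initialized \cite[Exercise~2.12]{AHU74}. With
this array our algorithms are deterministic, and the rest of their space is $O(ed^2)$. With a hash
table in its place, the total space is $O(ed^2)$ and the time bounds hold in expectation.

\section{Lazy Variable Substitution}\label{sec:lazy}

In a derivation, the eliminated variables form stars around the free variables, and all other
constraints lie between the centers. We replace the stars by trees and allow the other
constraints to end anywhere in the trees.

\begin{definition}
A \emph{forest form} $F$ is a CSP whose variables are arranged in rooted trees and whose
constraints are of two kinds. Each non-root $j$ has a \emph{link} from its parent $p(j)$, which is
a constraint functional on $j$. Every other constraint is a \emph{cross constraint} and has its
ends in different trees. Two trees are joined by at most one cross constraint. We call $F$
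\emph{link consistent} if all links are arc consistent and no domain is empty.
\end{definition}

Let $F$ be link consistent, and let $r(j)$ be the root of the tree of $j$. The link to $j$ is the
graph of a surjection $f_j:D_{p(j)}\to D_j$. Composing links gives a surjection
\[
\pi_j:D_{r(j)}\to D_j ,
\]
which is the identity if $j$ is a root. For a constraint $c$ with ends $u,v$ in different trees,
put
\[
c^*=\{(a,b)\in D_{r(u)}\times D_{r(v)} \mid (\pi_u(a),\pi_v(b))\in c\}.
\]
The state $F^*$ \emph{represented} by $F$ has the same domains as $F$, and its free variables are
the roots. Its constraints are the graph of $\pi_j$ for each non-root $j$, and $c^*$ for each
cross constraint $c$.

We show that a derivation on $F^*$ can be carried out on $F$. We begin with revision.

\begin{lemma}\label{lem:ac}
Let $F$ be link consistent and let $D'$ be a family of nonempty subdomains. The restriction of $F$
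to $D'$ is arc consistent if and only if the restriction of $F^*$ to $D'$ is. In that case the
first restriction represents the second. Hence enforcing arc consistency on $F$ and on $F^*$
either empties a domain in both or gives the same domains in both.
\end{lemma}

\begin{proof}
The graph of a function $f:D_i\to D_j$ is arc consistent on $D'$ exactly when $f(D'_i)=D'_j$. So
all links are arc consistent on $D'$ exactly when $f_j(D'_{p(j)})=D'_j$ for all non-roots $j$.
Since $\pi_j=f_j\circ\pi_{p(j)}$, this is equivalent to
\begin{equation}\label{eq:onto}
\pi_j(D'_{r(j)})=D'_j\quad\text{for all } j,
\end{equation}
which says that the graphs of all $\pi_j$ are arc consistent on $D'$.

Assume \eqref{eq:onto}, and let $c$ be a cross constraint with ends $u,v$. A value
$a\in D'_{r(u)}$ has a $c^*$-support in $D'_{r(v)}$ if and only if $\pi_u(a)$ has a $c$-support in
$D'_v$. As $a$ ranges over $D'_{r(u)}$, the value $\pi_u(a)$ ranges over all of $D'_u$. The same
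holds with $u$ and $v$ exchanged, so $c$ is arc consistent on $D'$ if and only if $c^*$ is.
Finally, the maps of the restricted forest are the restrictions of the $\pi_j$, so it represents
the restriction of $F^*$.
\end{proof}

Next we determine when an elimination applies. In a link consistent forest form, a \emph{block} is
a maximal set of variables connected by bijective links. A block is a subtree, and its \emph{top}
is its variable nearest to the root.

\begin{lemma}\label{lem:blocks}
Let $F$ be link consistent and let $v$ be a variable. The map $\pi_v$ is bijective if and only if
$v$ and $r(v)$ are in the same block. The path from $r(v)$ to $v$ meets at most $d$ blocks. A
bijective link stays bijective in every link consistent restriction of $F$.
\end{lemma}

\begin{proof}
Links are surjective. Hence domain sizes never increase on the way down from the root, and they
decrease exactly at the links that are not bijective. The sizes lie between $1$ and $d$, and the
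surjection $\pi_v$ is bijective exactly when $|D_v|=|D_{r(v)}|$. This gives the first two claims.
The third holds because a restriction of an injection is injective.
\end{proof}

\begin{lemma}\label{lem:test}
Let $F$ be arc consistent and let $c$ be a cross constraint with ends $u,v$. Then $c^*$ is
functional on $r(v)$ if and only if $c$ is functional on $v$ and $v$ is in the block of $r(v)$.
\end{lemma}

\begin{proof}
The number of $c^*$-supports of $a\in D_{r(u)}$ is
\[
\sum_{b\,:\,(\pi_u(a),b)\in c}|\pi_v^{-1}(b)| .
\]
If $c$ is functional on $v$ and $\pi_v$ is bijective, this is at most 1. Conversely, suppose that
it is at most 1 for all $a$. Every term is positive and $\pi_u$ is onto, so $c$ is functional on
$v$. Every $b\in D_v$ has a $c$-support and therefore occurs in one of the sums, so
$|\pi_v^{-1}(b)|=1$. Now apply Lemma~\ref{lem:blocks}.
\end{proof}

\begin{eg}
Let $u\in\{0,1,2\}$ and $j\in\{0,1,2,3\}$ be roots, and let $v\in\{0,1\}$ be a child of $j$ with
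link $v=j\bmod 2$. The cross constraint $c$ given by $v=u\bmod 2$ is functional on $v$. However,
$c^*$ says that $u$ and $j$ have equal parity, and is functional on neither end. If 2 and 3 are
removed from $D_j$, then $c^*$ becomes functional on $j$, although nothing has changed at either
end of $c$. The change shows up as the joining of the blocks $\{j\}$ and $\{v\}$.
\end{eg}

It remains to perform an elimination.

\begin{lemma}\label{lem:link}
Let $F$ be arc consistent. Let $c$ be a cross constraint between the trees with roots $i$ and $j$,
with $c^*$ functional on $j$. Construct $F'$ in two steps.
\begin{enumerate}
\item Delete $c$, and make $j$ a child of $i$ with link $c^*$.
\item Whenever two cross constraints $c_1,c_2$ join the new tree to the same other tree, with root
$l$, replace them by the cross constraint $c_1^*\cap c_2^*$ with ends $i,l$, computed in the new
forest.
\end{enumerate}
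Then $F'$ is a link consistent forest form. It represents the state obtained from $F^*$ by
eliminating $j$ using $c^*$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:ac}, $c^*$ is arc consistent, so it is the graph of a surjection
$g:D_i\to D_j$. Thus all links of $F'$ are arc consistent. Since $c$ was the only cross constraint
between the two trees, no cross constraint lies inside the new tree. Step~1 changes $\pi_x$ to
$\pi_x\circ g$ for each $x$ in the old tree of $j$, and changes no other map. It therefore
composes $c^*$ with every other constraint of $F^*$ on $j$. Step~2 intersects such a composition
with the constraint already present on the same pair of roots, if there is one. This is precisely
the elimination step.
\end{proof}

\section{An Elimination Algorithm for Arbitrary Binary CSPs}\label{sec:algo}

The algorithm is shown in Figure~\ref{fig:algo}. We call the eliminations of line~1 \emph{early}
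and those of the loop \emph{late}, and we write $k$ for the number of late eliminations. We
describe the components in turn and then add up their costs.

\begin{figure}[ht]
\hrule
\begin{tabbing}
xxx\=xxx\=xxx\=\kill
\textbf{algorithm} \Lazy$(P)$ \{\\
1.\> Perform the early eliminations; let $F$ be the result, with its stars as trees;\\
2.\> \Prop; \quad // stops the algorithm if a domain becomes empty\\
3.\> \textbf{while} (\Next\ returns a cross constraint $c$ and an end $v$ of $c$) \{\\
4.\>\> Replace $c$ by the link $c^*$, which makes $r(v)$ a child of the other root;\\
5.\>\> \textbf{for} each pair $c_1,c_2$ of cross constraints now joining the same two trees\\
6.\>\>\> Replace $c_1$ and $c_2$ by $c_1^*\cap c_2^*$;\\
7.\>\> \Prop;\\
\> \}\\
8.\> \textbf{return} $F^*$;\\
\}
\end{tabbing}
\hrule
\caption{Elimination with postponed substitutions.}\label{fig:algo}
\end{figure}

\paragraph{Early eliminations.}
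Line~1 is the method of \Lin\ \cite{ZY11}, which we recall. Choose one variable in each
\emph{source component} of $P^F$, that is, each strongly connected component with no entering
edge. A search from these variables gives a spanning forest of $P^F$ with edges directed away from
the roots. Eliminate each non-root using its constraint with its root, treating parents before
children. When the turn of $j$ comes, this constraint is contained in the composition of the
functional constraints on the tree path to $j$, so it is functional on $j$. Each substitution
lowers the number of constraint ends at non-roots. There are thus at most $2e$ substitutions, each
costing $O(d^2)$. Including the construction of $P^F$, line~1 takes $O(ed^2)$ time.

A variable eliminated early remains a leaf and is never an end of a cross constraint. We leave
these variables out of the blocks. Every block then has at most $k+1$ variables.

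\paragraph{Propagation.}
Each constraint of $F$ is stored as a Boolean table, and a link also as a function. Each variable
has a doubly linked list of the constraints ending at it. As in AC-4 \cite{MH86}, a constraint
keeps, for each value at each end, a count of its current supports. A value is queued when one of
its counts is initialized to zero or drops to zero. \Prop\ empties the queue. It removes each
queued value that is still present, and updates the counts in $O(d)$ time for each constraint
ending at that variable.

When the queue is empty, $F$ is arc consistent. \Prop\ then \emph{inspects} each constraint that
has been created, or has lost a value at one of its ends, since the previous call.
\begin{itemize}
\item If a link is found to be bijective for the first time, its two blocks are joined. Links to
variables eliminated early are skipped.
\item If a cross constraint $c$ is found to be functional on an end $v$ for the first time, the
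pair $(c,v)$ is appended to a \emph{waiting list} belonging to the block of $v$.
\end{itemize}
Both tests take $O(d)$ time using the counts. The link created in line~4 is also inspected at
once. Blocks are kept in a union-find structure together with their tops and waiting lists, and
joining two blocks concatenates their lists. By Lemma~\ref{lem:blocks}, blocks never have to be
split. Since values are removed only inside \Prop, the forest is link consistent and the recorded
blocks are correct whenever lines~3--6 use them.

A constraint sees at most $2d$ removals at its ends. So its counts, its queue entries and its
tests cost $O(d^2)$ over its whole lifetime.

\paragraph{Finding the next elimination.}
We keep a stack of variables. Whenever a pair is appended to a waiting list or two blocks are
joined, the top of the resulting block is pushed. \Next\ repeats the following with the uppermost
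variable $j$ of the stack. If $j$ is not a root, or the waiting list of its block is empty, then
$j$ is popped. Otherwise one pair $(c,v)$ is taken off that list. The pair is discarded if $c$ has
been deleted, and returned if not. \Next\ fails when the stack is empty.

\begin{lemma}\label{lem:next}
If \Next\ returns $(c,v)$, then $c^*$ is functional on $r(v)$. If it fails, then no elimination
applies to $F^*$.
\end{lemma}

\begin{proof}
A constraint that is functional on $v$ stays so when domains shrink. A pair $(c,v)$ leaves a list
only if $c$ has been deleted or is about to be. Hence, at line~3, for each existing cross
constraint $c$ with an end $v$, the pair $(c,v)$ is on the list of the block of $v$ if and only if
$c$ is functional on $v$. Moreover, each root whose block has a nonempty list is on the stack.
Indeed, a root is the top of its block, it is pushed whenever that list grows, and it is popped
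only when the list is empty; and a non-root never becomes a root. Both claims now follow from
Lemma~\ref{lem:test}.
\end{proof}

\paragraph{Evaluating the maps.}
To compute $c^*$ we need the maps $\pi_u$ and $\pi_v$ of its ends, whose paths to the roots may be
long. We use a second union-find structure, on the pairs $(x,a)$ of a variable and a value. When
the link to $j$ joins two blocks, we unite $(p(j),a)$ with $(j,f_j(a))$ for every $a\in D_{p(j)}$.

\begin{lemma}\label{lem:eval}
Each set of pairs has at most $k+1$ elements. For an end $v$ of a cross constraint in line~4 or~6,
the root $r(v)$ and the map $\pi_v$ can be computed with $O(d^2)$ finds and $O(d^2)$ other steps.
\end{lemma}

\begin{proof}
Draw an edge between two pairs whenever we unite them. The edges belonging to one link form a
matching, and this matching contains the current link. A path in the resulting graph cannot use
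two edges of the same link in succession. It therefore projects to a walk in the forest that never
turns back, that is, to a path. So a set contains at most one pair for each variable. All its
variables lie in one block, which gives the first claim.

Let $x$ be in a block with top $t$, and let $\beta:D_t\to D_x$ be the composition of the links
between them. For $a\in D_t$, the pair $(x,\beta(a))$ is in the set of $(t,a)$, and it is the only
pair of $x$ there. So we obtain $\beta$ with $O(d)$ finds: write $b$ at the representative of
$(x,b)$ for each $b\in D_x$, and then read the representative of $(t,a)$ for each $a\in D_t$.

Now climb from $v$. Alternately pass to the top of the current block and across the link to its
parent, composing the maps on the way, until a root is reached. Each move takes $O(d)$ operations.
By Lemma~\ref{lem:blocks} there are at most $2d$ moves.
\end{proof}

Both union-find structures use union by size and path compression. Then $m$ operations on $s$
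elements take $O(s+m\,\alpha(m+s,s))$ time, where $\alpha$ is the inverse Ackermann function
\cite{TvL84}. This function is bounded when $m\ge s\log\log s$. Appending extra finds to a shorter
sequence, we get the following weak form of the bound, which is all we need:
\begin{equation}\label{eq:uf}
O\bigl(m+s\sqrt{\log (s+1)}\bigr).
\end{equation}

\paragraph{Finding the pairs to intersect.}
Let $H$ be the simple graph whose vertices are the trees and whose edges are the cross
constraints. It is stored as doubly linked adjacency lists with degrees, together with the array
that locates an edge from its endpoints. Line~4 contracts an edge $AB$ of $H$. Let $A$ be the
endpoint of smaller degree. We delete $AB$, and for each remaining edge $AX$ we look up $BX$. If
$BX$ is absent, the edge $AX$ is moved to $B$. If it is present, the two constraints are reported
to line~5, the edge $AX$ is deleted, and $BX$ stands for their replacement. This takes
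$O(\min\{\deg A,\deg B\})$ time and touches no table. The choice of $A$ is independent of which
root becomes the parent in $F$.

The next lemma is a version of the usual smaller-half argument. It allows insertions, for use in
Section~\ref{sec:incr}.

\begin{lemma}\label{lem:graph}
Suppose that $H$ starts with at most $n$ vertices and that at most $e$ edges are present initially
or inserted later, the graph being kept simple. Then $k$ contractions take
$O(e\log(2+\min\{k,n^2/e\}))$ time in total.
\end{lemma}

\begin{proof}
View a vertex as a set of initial vertices. When an edge first appears, assign each of its ends to
one member of the corresponding set. Let $w_x$ be the number of ends assigned to $x$ over the whole
run, and let $w(A)=\sum_{x\in A}w_x$. The total weight is at most $2e$, and
$\deg A\le\min\{w(A),n\}$. A contraction therefore costs $O(\min\{w,n\})$, where $w$ is the weight
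of its lighter side. We may pay for it by charging $w_x$ to each $x$ on that side. Each time $x$ is
charged, the weight of its set at least doubles.

Let $k\ge1$. At most $2k$ initial vertices take part in contractions, and each has $w_x\ge1$. Let
$W\le2e$ be their total weight. By concavity of the logarithm, the charges add up to at most
\[
\sum_x w_x\log(W/w_x)\le W\log(2k).
\]

For the other bound, divide the contractions into three groups. Those with $w<e/n$ cost $O(e)$
together, since there are fewer than $n$ of them. Those with $e/n\le w\le n$ charge each $x$ only
$O(\log(2+n^2/e))$ times. The others merge two \emph{heavy} sets, of weight greater than $n$, and
so lower the number of heavy sets. Consider the sets that are heavy initially or arise as a heavy
union of two sets that are not heavy. They are pairwise disjoint, so there are at most $2e/n$ of
them. Hence the third group has at most $2e/n$ contractions, each costing $O(n)$.
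\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
For every binary CSP $P$, \Lazy\ either reports correctly that $P$ is unsatisfiable, or returns an
equivalent CSP that has at most $e$ constraints, is arc consistent, and is in canonical functional
form. The returned CSP is the last state of a complete derivation from $P$. The running time is
\[
O\bigl(ed^2+e\log(2+\min\{k,\;n^2/e\})\bigr),
\]
where $k<n$ is the number of late eliminations.
\end{theorem}

\begin{proof}
We claim that whenever line~3 is reached, $F$ is an arc consistent forest form and $F^*$ is a
state of a derivation from $P$. Lines~1 and~2 perform steps of a derivation directly, and after
them $F^*=F$. By Lemmas~\ref{lem:next} and~\ref{lem:link}, lines~4--6 perform one elimination on
$F^*$ and leave $F$ link consistent. By Lemma~\ref{lem:ac}, line~7 has the effect of enforcing arc
consistency on $F^*$. This proves the claim, and shows that an empty domain occurs only if $P$ is
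unsatisfiable. Each iteration lowers the number of trees, so the loop ends. At that point no
revision applies to $F^*$ by Lemma~\ref{lem:ac}, and no elimination by Lemma~\ref{lem:next}.
Property~\ref{prop:deriv} gives the stated properties of the output.

For the running time, put $\lambda=\log(2+\min\{k,n^2/e\})$. Line~1 takes $O(ed^2)$ time and leaves
at most $e$ constraints. Each table created in line~4 or~6 lowers the number of cross constraints
by one. So at most $2e$ tables ever belong to $F$. A new table is filled in $O(d^2)$ steps from at
most four maps, each given by Lemma~\ref{lem:eval}. Propagation costs $O(d^2)$ per table. Blocks
are joined fewer than $n$ times, with $O(d)$ unions each time. At most $4e$ pairs enter the waiting
lists and at most $4e+n$ variables are pushed, so all calls of \Next\ take $O(e)$ steps and finds.
Line~8 computes all maps from the roots downwards in $O(nd)$ time and then writes at most $e$
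tables. By Lemma~\ref{lem:graph}, the work on $H$ is $O(e\lambda)$.

Altogether this is $O(ed^2+e\lambda)$ time and $O(ed^2)$ union-find operations. Each such operation
involves elements of only one of the final sets, so \eqref{eq:uf} can be applied to each final set
separately. These sets have at most $k+1$ elements each and at most $n(d+1)$ elements in total.
The union-find operations therefore take time
\[
O\bigl(ed^2+nd\sqrt{\log(k+2)}\bigr)=O\bigl(ed^2+nd^2+n\log(k+2)\bigr).
\]
Since $n\le 2e$, it remains to check that $n\log(k+2)\le2e\lambda$. This is clear if
$k\le n^2/e$. Otherwise, as $x\log(2+n^2/x)$ increases with $x$ and $e\ge n/2$, we have
$2e\lambda\ge n\log(2+2n)\ge n\log(k+2)$.
\end{proof}

\begin{corollary}
\Lazy\ always takes $O(ed^2+\min\{e\log n,\,n^2\})$ time. It takes $O(ed^2)$ time if
$d\ge\sqrt{\log n}$, or if $e\ge n^2/2^{d^2}$, or if $k\le 2^{d^2}$.
\end{corollary}

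This follows by substitution in the bound, using $k<n$ and $\log(2+x)\le1+x$.

If the constraints between the free variables of the output form an acyclic graph, then the whole
output is acyclic and arc consistent. A solution is then found without backtracking \cite{Fre82},
in $O(ed)$ further time. This includes the problems solved by \cite[Corollary~3]{ZY11}, in which
one variable reaches all others in $P^F$. For these, line~1 leaves a single free variable and
$k=0$.

\section{Lower Bounds}\label{sec:lower}

\Lin\ owes its speed to an ordering in which a variable that receives constraints is never
eliminated afterwards. Once new functional constraints are taken into account, a good ordering
need not exist.

\begin{theorem}\label{th:eager}
For all $m\ge2$ and $q\ge3$ there is a CSP with $n=2m+1$, $e=3m-1$ and $d=2q$ such that every
derivation that reaches canonical functional form makes at least $m^2$ substitutions whose results
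have $\Omega(d^2)$ tuples each.
\end{theorem}

\begin{proof}
Take variables $x_0,\dots,x_m$ with domain $\mathbb Z_q\times\{0,1\}$, writing $x_t=(a_t,s_t)$, and
variables $y_1,\dots,y_m$ with domain $\mathbb Z_q$. With arithmetic modulo $q$, define
\begin{align*}
G_t&:\ x_t=(a_{t+1},0) &&\text{on } x_t,x_{t+1},\\
R_t&:\ a_t=a_{t+1}+s_t &&\text{on } x_t,x_{t+1},\\
S_t&:\ a_{t+2}-a_t\in\{0,1\} &&\text{on } x_t,x_{t+2}.
\end{align*}
The constraints of the problem are $G_0$, the $R_t$ for $1\le t\le m-1$, the $S_t$ for
$0\le t\le m-2$, and $y_h\ne a_0$ for $1\le h\le m$.

Let $E_t$ be the family of domains that gives $\mathbb Z_q\times\{0\}$ to $x_0,\dots,x_t$ and the
full domain to every other variable. For $t<m$, say that a state is in \emph{stage $t$} if:
\begin{itemize}
\item its domains contain those of $E_t$;
\item its eliminated variables are the $x_u$ with $u<t$, with constraints $x_u=(a_t,0)$;
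\item its other constraints are $G_t$, the $R_u$ with $u>t$, the $S_u$ with $u\ge t$, and
$y_h\ne a_t$ for all $h$.
\end{itemize}
The initial state is in stage 0.

In stage $t$, every constraint is arc consistent on $E_t$. So a revision removes no value of $E_t$
and leaves the state in stage $t$. In each $R_u$, each $S_u$ and each disequality, every value of
$E_t$ at either end has at least two supports in $E_t$, so none of these constraints is functional.
The constraint $G_t$ is functional on $x_t$. It is not functional on $x_{t+1}$, because $s_{t+1}$
is unrestricted. Since $x_t$ occurs in other constraints, the state is not canonical, and the only
possible elimination is that of $x_t$ using $G_t$.

This elimination replaces $a_t$ by $a_{t+1}$ in the other constraints on $x_t$. In particular it
rewrites all $m$ disequalities, and each result has $2q(q-1)$ tuples. If $t+1<m$, it also turns
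$S_t$ into $a_{t+2}-a_{t+1}\in\{0,1\}$ and intersects this with $R_{t+1}$, which says
$a_{t+2}-a_{t+1}=-s_{t+1}$. As $q\ge3$, the intersection is $s_{t+1}=0$ and $a_{t+1}=a_{t+2}$,
which is $G_{t+1}$. The domains of $E_{t+1}$ are contained in those of $E_t$, so the new state is
in stage $t+1$. A derivation must therefore pass through and leave all $m$ stages before it
reaches canonical form.
\end{proof}

On these problems $P^F$ has a single edge. \Lin\ eliminates only $x_0$ and stops in a state that is
not canonical, so the condition in \cite[Theorem~3]{ZY11} cannot be dropped for that algorithm.
Running it repeatedly, or running \Var, takes $\Omega(n^2d^2)$ time, as does any algorithm that
writes out the result of every substitution. \Lazy\ takes $O(nd^2+n\log n)$ time. Its output is a
star, so it solves the problem.

The term $ed^2$ in Theorem~\ref{th:main} is unavoidable when constraints are given by membership
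tests.

\begin{proposition}
Fix a constraint graph with $e$ edges and a common domain of size $d\ge2$. A deterministic
algorithm that accesses constraints only by testing tuples, and computes the last state of a
complete derivation, makes at least $ed(d-1)$ tests on some input.
\end{proposition}

\begin{proof}
An adversary allows every tuple $(a,a)$. In each constraint it forbids the other tuples as they are
tested, except for the last one, which it allows. Suppose that the algorithm stops after fewer than
$ed(d-1)$ tests. Then some constraint $c$ has an untested tuple off the diagonal, and two inputs
agree with all the answers. In the first, every constraint is the identity plus one tuple. No step
applies to it, so no variable is eliminated. The second is the same except that $c$ is the
identity. It is satisfiable and arc consistent and admits an elimination, so every complete
derivation eliminates a variable. The algorithm is wrong on one of the two.
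\end{proof}

\section{Beyond Static Problems}\label{sec:incr}

A constraint logic programming system receives its constraints one by one, and search removes
values from domains. The loop of \Lazy\ uses no advance knowledge of the problem, so it carries
over to this setting. We consider a sequence of $e$ additions of binary constraints, possibly
several on the same pair, mixed with removals of values that are currently present. Nothing is
retracted. As before, we assume that every variable eventually occurs in a constraint.

\begin{theorem}\label{th:incr}
Such a sequence can be processed on-line in $O(ed^2+e\log(2+n^2/e))$ total time. After each
operation, the algorithm has either correctly reported unsatisfiability, or holds a forest form $F$
such that $F^*$ is equivalent to the current problem, arc consistent, and in canonical functional
form.
\end{theorem}

\begin{proof}
Start with one tree for each variable and no constraints. There are no early eliminations, so
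Lemma~\ref{lem:eval} applies to all variables. Each root records its vertex of $H$. To remove a
value, queue it. To add a constraint $c$ with ends $u,v$, compute $\pi_u$ and $\pi_v$ and
distinguish three cases.
\begin{itemize}
\item If $r(u)=r(v)$, queue each $a\in D_{r(u)}$ with $(\pi_u(a),\pi_v(a))\notin c$.
\item If a cross constraint $c_1$ joins the two trees, replace it by $c_1^*\cap c^*$.
\item Otherwise add $c$ as a cross constraint and insert its edge in $H$.
\end{itemize}
In a solution of $F^*$, the values of $u$ and $v$ are the images of the values of their roots under
$\pi_u$ and $\pi_v$. So in each case the effect on the solutions is that of imposing $c$. After
either kind of operation, run lines~2--7. Lemma~\ref{lem:ac} covers arbitrary subdomains, so it
also applies when the queued values are removed. Correctness follows as in Theorem~\ref{th:main}.

An addition evaluates at most four maps, creates at most one table, and raises the number of cross
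constraints by at most one. So there are again at most $2e$ tables in all, and there are at most
$nd$ removals. Lemma~\ref{lem:graph} allows the insertions in $H$. The rest of the time analysis is
unchanged.
\end{proof}

Although no elimination ordering can be chosen here, no more variables are left free than the
ordering of \cite{ZY11} would leave.

\begin{proposition}
Let $P$ consist of the constraints added so far, and suppose that unsatisfiability has not been
reported. Then the number of trees of $F$ is at most the number of source components of $P^F$. In
particular, the algorithm has decided satisfiability at every moment at which some variable
reaches all others in $P^F$.
\end{proposition}

\begin{proof}
Let $c$ be an added constraint with ends $u,v$. If $r(u)=r(v)$, then $(\pi_u(a),\pi_v(a))\in c$ for
all $a\in D_{r(u)}$. Otherwise $F^*$ has a constraint between $r(u)$ and $r(v)$ that is contained
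in $c^*$. These statements hold once $c$ has been processed, and restrictions, intersections and
the step of Lemma~\ref{lem:link} preserve them.

Fix a root $i$, and let $v$ be in its block, so that $\pi_v$ is bijective. Let $(u,v)$ be an edge of
$P^F$, given by a constraint $c$. If $r(u)\ne i$, then $c^*$ is functional on $i$. So is the
constraint of $F^*$ contained in it, which is impossible because no elimination applies. Thus
$r(u)=i$. Now $\pi_u(a)$ determines $\pi_v(a)$ and hence $a$, so $\pi_u$ is bijective and $u$ is in
the block of $i$. This block is therefore closed under predecessors in $P^F$, and contains a source
component. This proves the first claim. If only one tree remains, then any value of its root
extends to a solution through the maps $\pi_j$.
\end{proof}

\section{Related Work}\label{sec:related}

\subsection{Functional Constraints and Variable Elimination}

The closest work is that of Zhang and Yap \cite{ZY11}, of which \cite{ZYLM08} is a preliminary
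version. Substitution, the canonical functional form and the method of our line~1 are theirs. They
also note that substitution in non-binary constraints can be simulated by synchronizing domains,
in the manner of the views of Schulte and Tack \cite{ST05}. Leaving a constraint on its old
variables is in the same spirit. What we add is the exact test of Lemma~\ref{lem:test}, the depth
bound of Lemma~\ref{lem:blocks}, and their use to complete a derivation with at most $2e$ tables.

Van Hentenryck, Deville and Teng \cite{VDT92} enforce arc consistency on bi-functional constraints
in $O(ed)$ time. For incremental systems that mix bi-functional and other constraints, Zhang and
Yap \cite{ZY02} give an eager elimination algorithm taking $O(ed^2\log e)$ time.
Theorem~\ref{th:incr} covers functions that are not injective, and its logarithm does not multiply
$d^2$. David's pivot consistency \cite{Dav95} takes $O(n^2d^2)$ time. It is defined relative to a
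root set and a set of functional constraints that are chosen beforehand.

Other elimination rules for binary CSPs are based on forbidden patterns \cite{CCEZ15,CET19}. They
delete variables while preserving satisfiability, and do not aim at the canonical functional form.

\subsection{Union-Find and Graph Contraction}

Union-find was applied to bi-functional constraints in \cite{ZY02}. Fr\"uhwirth \cite{Fru08}
generalizes it to bijective relations and shows that his scheme needs bijectivity when the
relations include the identity. Lemerre and Lesbre \cite{LL24} use labeled union-find to factorize
constraints. Our treatment of a single block follows this line of work. Evaluating products along
paths in a growing forest is the link-eval problem of Tarjan \cite{Tar79}. We need no general
solution to it, because a path crosses fewer than $d$ links that are not bijective.

The support counts are those of Mohr and Henderson \cite{MH86}. Moving the smaller list and finding
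duplicates in a table is the technique used for congruence closure by Downey, Sethi and Tarjan
\cite{DST80}. Holm et al.\ \cite{HIKLRS17} describe it for contractions in general graphs, and
obtain linear total time for planar graphs.

\section{Conclusion}\label{sec:concl}

Lazy substitution brings every binary CSP to an arc consistent canonical functional form, or finds
it unsatisfiable, in $O(ed^2+e\log(2+n^2/e))$ time. No assumption is made about the functional
constraints that appear on the way, and the bound also holds incrementally. Our results concern
worst case complexity; we have not evaluated the algorithm experimentally.

It remains open whether the logarithmic term can be removed when $d=o(\sqrt{\log n})$. This
contains a question about graphs. In jigsaw percolation \cite{BCDS15}, two clusters of vertices
merge whenever both a red and a blue edge join them. Give each vertex the domain $\{0,1,2\}$. Let a
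red edge allow equal values and the pairs $(0,1),(1,0)$, and let a blue edge allow equal values and
the pairs $(1,2),(2,1)$. The eliminations are then exactly the merges. Completing a derivation in
$O(ed^2)$ time for $d=3$ would thus give the final clusters in linear time, and we know of no
algorithm that does so.

\begin{thebibliography}{99}\small

\bibitem{AHU74} A.~V. Aho, J.~E. Hopcroft and J.~D. Ullman.
\emph{The Design and Analysis of Computer Algorithms}. Addison-Wesley, 1974.

\bibitem{BCDS15} C.~D. Brummitt, S.~Chatterjee, P.~S. Dey and D.~Sivakoff.
Jigsaw percolation: What social networks can collaboratively solve a puzzle?
\emph{Annals of Applied Probability} 25, 2015. arXiv:1207.1927.

\bibitem{CCEZ15} D.~A. Cohen, M.~C. Cooper, G.~Escamocher and S.~\v{Z}ivn\'y.
Variable and value elimination in binary constraint satisfaction via forbidden patterns.
\emph{Journal of Computer and System Sciences} 81, 2015. arXiv:1502.03796.

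\bibitem{CET19} M.~C. Cooper, A.~El Mouelhi and C.~Terrioux.
Variable elimination in binary CSPs.
\emph{Journal of Artificial Intelligence Research} 66, 2019. arXiv:1905.04209.

\bibitem{Dav95} P.~David. Using pivot consistency to decompose and solve functional CSPs.
\emph{Journal of Artificial Intelligence Research} 2, 1995. arXiv:cs/9505101.

\bibitem{DST80} P.~J. Downey, R.~Sethi and R.~E. Tarjan.
Variations on the common subexpression problem. \emph{Journal of the ACM} 27, 1980.

\bibitem{Fre82} E.~C. Freuder. A sufficient condition for backtrack-free search.
\emph{Journal of the ACM} 29, 1982.

\bibitem{Fru08} T.~Fr\"uhwirth. Quasi-linear-time algorithms by generalisation of union-find in
CHR. In \emph{Recent Advances in Constraints}, Springer, 2008.

\bibitem{HIKLRS17} J.~Holm, G.~F. Italiano, A.~Karczmarz, J.~{\L}\c{a}cki, E.~Rotenberg and
P.~Sankowski. Contracting a planar graph efficiently. In \emph{Proc.\ ESA}, 2017.
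arXiv:1706.10228.

\bibitem{LL24} M.~Lemerre and D.~Lesbre. Labeled union-find for constraint factorization.
In \emph{NSAD}, 2024.

\bibitem{MH86} R.~Mohr and T.~C. Henderson. Arc and path consistency revisited.
\emph{Artificial Intelligence} 28, 1986.

\bibitem{ST05} C.~Schulte and G.~Tack. Views and iterators for generic constraint implementations.
In \emph{Proc.\ CP}, 2005.

\bibitem{Tar79} R.~E. Tarjan. Applications of path compression on balanced trees.
\emph{Journal of the ACM} 26, 1979.

\bibitem{TvL84} R.~E. Tarjan and J.~van Leeuwen. Worst-case analysis of set union algorithms.
\emph{Journal of the ACM} 31, 1984.

\bibitem{VDT92} P.~Van Hentenryck, Y.~Deville and C.-M. Teng.
A generic arc-consistency algorithm and its specializations.
\emph{Artificial Intelligence} 57, 1992.

\bibitem{ZY02} Y.~Zhang and R.~H.~C. Yap. Incrementally solving functional constraints.
In \emph{Proc.\ AAAI}, 2002.

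\bibitem{ZY11} Y.~Zhang and R.~H.~C. Yap. Solving functional constraints by variable substitution.
\emph{Theory and Practice of Logic Programming} 11, 2011. arXiv:1006.3215.

\bibitem{ZYLM08} Y.~Zhang, R.~H.~C. Yap, C.~Li and S.~Marisetti.
Efficient algorithms for functional constraints. In \emph{Proc.\ ICLP}, 2008.

\end{thebibliography}
\end{document}
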